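# Two Pairwise Layers Suffice: The Edge Cost of High-order Message Passing without Identifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Lei et al. proved that some hypergraph message passing layers equal no single pairwise layer on the same vertex set. We ask how many layers, and how many edges, remove this obstruction. We keep their model: there are no identifiers, edge attributes or auxiliary vertices, width is unrestricted, and the graph may be chosen freely but does not depend on the input. For large $n$, we construct an $n$-vertex graph with $O(n^2/\log n)$ edges on which two pairwise layers compute every map of the vertex features exactly. With three layers $O(n^{7/5})$ edges suffice, and with four layers $5n$ edges suffice. Conversely, consider the product layer of a uniformly random 3-uniform hypergraph on random signs. With high probability, networks of depth two, three and at least four need $\Omega(n^2/\log n)$, $\Omega(n^{7/5}/\log n)$ and $\Omega(n)$ edges to reduce the mean squared error of a predictor that ignores the hypergraph by a constant factor. For this approximation problem all three orders are attained. For exact representation they are attained at every depth $L\ge2$ except three, where a factor $\log n$ remains.

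## 1 Introduction

Hypergraph architectures are often justified by what pairwise message passing cannot express. Lei et al. [1] make this argument precise for their Vision Correlator. They fix the vertex set, forbid auxiliary vertices and edge attributes, and let the pairwise competitor use any graph and any message and update functions. They show that, unless a hypergraph is highly symmetric, one of its layers differs from every single pairwise layer. The reason is that a vertex receives an unordered multiset and cannot tell which neighbor sent which feature.

Their theorem is explicitly about one layer, but its model has a feature that matters more at greater depth: the competitor chooses the graph. That graph need not resemble the hypergraph. It can serve as a code, whose degrees name the vertices and whose neighborhoods measure the input. This suggests a question. *How many edges does a graph need so that $L$ anonymous pairwise layers on it reproduce every hypergraph layer?*

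Table 1 gives the answer. Since width is unrestricted, the cost comes from anonymity. If identifiers were supplied, two layers on a star would compute everything.

**Table 1:** Edges needed to reproduce every hypergraph layer on $n$ vertices.

| Layers | Exactly, on all real inputs | On all but an $e^{-n^{1/4}}$ fraction of sign inputs |
|---|---|---|
| 1 | impossible [1] | impossible |
| 2 | $\Theta(n^2/\log n)$ | $\Theta(n^2/\log n)$ |
| 3 | $\Omega(n^{7/5}/\log n)$ and $O(n^{7/5})$ | $\Theta(n^{7/5}/\log n)$ |
| $\ge4$ | $\Theta(n)$ | $\Theta(n)$ |

Our contributions are the following.

- We show that the irreducibility of [1] ends at depth two. On one fixed graph with $o(n^2)$ edges, two layers of polynomial width compute every map.
- We determine the exponent of the edge cost at every depth. The exponent $7/5$ comes from a coin-weighing problem in which the outcomes are shuffled.
- We strengthen exact non-representability to inapproximability on random signs. This holds for almost every 3-uniform hypergraph, at depth one for all graphs and at greater depth for all graphs below the threshold.

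## 2 Related Work

### 2.1 Pairwise Emulation of High-order Models

Hypergraph layers are routinely implemented by passing messages through one additional vertex per hyperedge [2]. If each vertex has its own rule and reads its neighbors in a known order, emulation on the original vertices is immediate [3, Proposition 1]. The hierarchy of Jiang et al. [4] concerns equivariant models that receive the hypergraph as input. We instead stay in the model of [1], where all vertices share one rule and only the communication graph can tell them apart.

### 2.2 Anonymous Networks and Coin Weighing

Message passing is limited by color refinement [5, 6]. It becomes universal with identifiers and enough depth and width [7]. Babai, Erdős and Selkow [8] showed that adjacency to vertices of unique degree names the vertices of a random graph, and we use their idea. Gaudio, Rácz and Sridhar [9] extended local naming to sparse random graphs. Their count of typical degree profiles is a precedent for our three-layer entropy bound.

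The closest work on computation is by Rybicki, Verbitsky and Zhukovskii [10], who solve arbitrary problems on random anonymous networks in few rounds. Naming the vertices first and gathering their features afterwards gives four layers on $G(n,1/2)$. We carry out both tasks in two layers, and we optimize over all graphs.

Our constructions also use the first-moment analysis of coin weighing by Erdős and Rényi [11] and its sparse version [12]. There the outcome of each weighing is labeled. At depth three we must recover the coins from unlabeled multisets of outcomes, in a graph whose vertices are both the coins and the scales.

## 3 Theoretical Results on Depth and Edges

Let $|V|=n$, with $n$ sufficiently large. Logarithms are natural and $c$ denotes absolute constants. An *$L$-layer network* is a composition of $L$ pairwise layers in the sense of [1] (Definition A.1). Each layer runs on an input-independent simple graph on $V$. The *size* of the network is the number of edges in the union of these graphs. Proofs are in Appendix A.

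**Theorem 3.1 (Exact universality).** *For each $L\ge2$ there is a graph $G_L$ on $V$ with at most*
$$101\,n^2/\log n\quad(L=2),\qquad c\,n^{7/5}\quad(L=3),\qquad 5n\quad(L\ge4)$$
*edges such that every map $\mathcal T:(\mathbb R^C)^V\to(\mathbb R^D)^V$ equals an $L$-layer network all of whose layers run on $G_L$. Hidden widths are at most $Cn^{O(1)}$. Only the last update function depends on $\mathcal T$, and it is continuous if $\mathcal T$ is. All other functions are polynomial.*

This covers every hypergraph layer. It also covers the full input-dependent Vision Correlator block at inference, with any fixed rule for breaking ties.

For the converse we use the product layer from the separation proof in [1]. For a 3-uniform hypergraph $\mathcal K$ and scalar features, it is
$$(\mathcal T_{\mathcal K}(X))_v=\sum_{\{a,b\}:\ \{v,a,b\}\in\mathcal K}x_ax_b .$$
Put $\tau_1=\infty$, $\tau_2=n^2/\log n$, $\tau_3=n^{7/5}/\log n$, and $\tau_L=n$ for $L\ge4$.

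**Theorem 3.2 (Inapproximability).** *Let $\mathcal K$ contain each triple independently with probability $1/2$, and let $X$ be uniform on $\{\pm1\}^V$. With probability at least $1-e^{-n^2}$ over $\mathcal K$, the following holds for all $L$ and $m$. Every $L$-layer network $\mathcal F$ of size $m$ satisfies*
$$\frac1n\sum_{v}\mathbb E_X\big(\mathcal T_{\mathcal K}(X)-\mathcal F(X)\big)_v^2\ \ge\ \Big(1-\frac{cm}{\tau_L}-\frac{c}{n^{1/3}}\Big)\cdot\frac14\binom{n-1}{2}.$$

The quantity $\frac14\binom{n-1}2$ is the error of the predictor $\mathbb E_{\mathcal K}\mathcal T_{\mathcal K}$, which ignores the hypergraph. The network may depend on $\mathcal K$, have any width, use discontinuous functions, and change its graph between layers.

**Theorem 3.3 (Three layers on typical inputs).** *There are a graph with $O(n^{7/5}/\log n)$ edges and a set $\Omega$ containing all but an $e^{-n^{1/4}}$ fraction of $\{\pm1\}^V$ with the following property. Every map $\mathcal T:\{\pm1\}^V\to\mathbb R^V$ agrees on $\Omega$ with a three-layer network on this graph whose outputs are bounded by $\max|\mathcal T|$.*

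These theorems give all entries of Table 1. For the lower bounds in the last column, clip the outputs to $[-n^2,n^2]$. Agreement with $\mathcal T_{\mathcal K}$ outside an $e^{-n^{1/4}}$ fraction of inputs then gives mean squared error $o(1)$.

## 4 Methodology

### 4.1 Overview

We design graphs in which the information reaching each vertex determines both that vertex and the entire input. It suffices to do this for binary inputs. After one layer, a vertex then knows its value, its degree, and how many of its neighbors carry a 1. In the language of coin weighing, it has weighed its neighborhood.

### 4.2 Instantiations at Each Depth

With **two layers**, a vertex hears one weighing from each neighbor. About $n/\log n$ weighings are needed to determine $n$ bits. A set of that many hubs, labeled by their degrees, supplies them.

With **three layers**, a hub reports a histogram of weighings. At average degree $d$, there are about $d$ possible degrees, and typical outcomes for each degree fill a window of length $\sqrt d$. A vertex adjacent to $d$ hubs therefore receives about $d^{5/2}$ numbers. This suggests $d\approx n^{2/5}$, which Appendix A confirms in both directions.

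With **four layers**, two layers name the vertices, one gathers their features, and one broadcasts the result.

## 5 Conclusion

In the anonymous model with a freely chosen graph and unrestricted width, hypergraph layers are irreducible at depth one only. Beyond that depth, the worst-case cost of reproducing them is $n^{2}$, $n^{7/5}$ and then $n$ edges, up to a logarithmic factor. The remaining gap is the factor $\log n$ for exact three-layer representation.

# Appendix

## A Proofs of the Depth–Edge Results

### A.1 Formal setup

**Definition A.1 (Pairwise layer [1]).** A pairwise layer on a simple undirected graph is a map
$$X\longmapsto\Big(\eta\big(x_v,\ \textstyle\sum_{u\in N(v)}\mu(x_v,x_u)\big)\Big)_{v\in V}.$$
Here $\mu$ and $\eta$ are arbitrary functions between finite-dimensional real spaces, shared by all vertices.

**Definition A.2 (Views and revealing graphs).** Let $N_t$ denote neighborhoods in the graph of layer $t$. Put $\mathrm{view}_0(v)=x_v$ and
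$$\mathrm{view}_t(v)=\big(\mathrm{view}_{t-1}(v),\ \{\!\{\mathrm{view}_{t-1}(u):u\in N_t(v)\}\!\}\big).$$
A graph, used in every layer, is *$L$-revealing on $\Omega\subseteq\{0,1\}^V$* if $(v,X)\mapsto\mathrm{view}_L(v)$ is injective on $V\times\Omega$. It is *$L$-revealing* if this holds for $\Omega=\{0,1\}^V$.

By induction, the state of $v$ after $t$ layers is a function of $\mathrm{view}_t(v)$. Also, the view under $X$ determines the view under $f\circ X$ for any relabeling $f$ of the feature values.

**Lemma A.3 (Revealing graphs are universal).** *Let $L\le4$. An $L$-revealing graph has the representation property of Theorem 3.1. On a graph that is $L$-revealing on $\Omega$, every real-valued map $\mathcal T$ agrees on $\Omega$ with an $L$-layer network whose outputs are bounded by $\max_\Omega|\mathcal T|$.*

*Proof.* Let the graph be $L$-revealing, and suppose that $(v,X)$ and $(v',Y)$ have the same view, with features in $\mathbb R^C$. Applying any $f:\mathbb R^C\to\{0,1\}$ gives $v=v'$ and $f\circ X=f\circ Y$. Hence $X=Y$.

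We encode views by power sums, as in [13]. For $z\in\mathbb R^p$ put
$$\Phi(z)=\big(\langle\theta_i,z\rangle^q\big)_{1\le i\le2np,\ 0\le q<2n},\qquad \theta_i=(1,i,\dots,i^{p-1}).$$
The sum of $\Phi$ over a multiset of at most $n$ points determines the multiset. Indeed, the difference of two distinct multisets is a nonzero signed measure with at most $2n$ atoms. Two distinct atoms have the same projection for at most $p-1$ indices $i$, so some $\theta_i$ separates a chosen atom from all others. The projected measure is then nonzero, and by the Vandermonde determinant one of its first $2n$ moments is nonzero.

Set $Z^0_v=x_v$ and $Z^t_v=\big(Z^{t-1}_v,\sum_{u\in N(v)}\Phi(Z^{t-1}_u)\big)$. Then $Z^t_v$ determines $\mathrm{view}_t(v)$, and each layer multiplies the width by $O(n^2)$. We may therefore define $\psi(Z^L_v(X))=(\mathcal T(X))_v$ and absorb $\psi$ into the last update. For the statement about $\Omega$, use this definition for $X\in\Omega$ and set $\psi=0$ elsewhere.

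Finally, the coordinates with $q=2$ bound the previous states of all neighbors. So $Z^L_v$ bounds every feature within distance $L$ of $v$, and in a revealing graph these are all the features. Thus $(v,X)\mapsto Z^L_v(X)$ is continuous, injective and proper, hence a homeomorphism onto a closed set. If $\mathcal T$ is continuous, Tietze's theorem extends $\psi$ continuously. □

Besides Chernoff bounds, we use three standard facts about binomial distributions.

- **(B1)** The atoms of $\mathrm{Bin}(k,\frac12)$ are at most $(k+1)^{-1/2}$. For $p\in[\frac14,\frac34]$ and $k\geq1$, those of $\mathrm{Bin}(k,p)$ are at most $\min\{\frac34,O(k^{-1/2})\}$.
- **(B2)** If $p$ is uniform on $[\frac14,\frac34]$, the atoms of $\mathrm{Bin}(k,p)$ are at most $2/(k+1)$, by the beta integral.
- **(B3)** If $\sigma\sim\mathrm{Bin}(k,\frac12)$, then $\mathbb E(\sigma+1)^{-1/2}\le\big(\mathbb E(\sigma+1)^{-1}\big)^{1/2}\le\sqrt{2/(k+1)}$.

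A vertex $u$ *detects* a vector $z\in\{0,\pm1\}^V$ if $\sum_{w\in N(u)}z_w\ne0$.

### A.2 Two layers

**Lemma A.4 (Hubs).** *There is an absolute $\varepsilon>0$ with the following property. For $n^{1/3}\le h\le101n/\log n$ there are a graph on $V$, a set $H$ of $h$ hubs meeting every edge, and a subset $H^*\subseteq H$ such that:*

1. *Every hub has degree at least $n/5$, each vertex of $H^*$ has a degree shared by no other vertex, and $|H\setminus H^*|\le\varepsilon h/2$.*
2. *Distinct vertices have distinct neighborhoods in $H^*$.*
3. *Let $v\in V$ and $0\neq z\in\{0,\pm1\}^V$ with $z_v=0$. If $|\operatorname{supp}z|\le\varepsilon h$, or if $h\ge100n/\log n$, then some vertex of $H^*\cap N(v)$ detects $z$.*

*Proof.* Give each hub $u$ an independent parameter $p_u$, uniform on $[\frac14,\frac34]$. Join $u$ to each non-hub with probability $p_u$, and join each pair of hubs with probability $\frac12$. Let $H^*$ consist of the hubs whose degree differs from those of all other hubs.

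Given the edges inside $H$, the hub degrees are independent. By (B2), $\mathbb E|H\setminus H^*|=O(h^2/n)=o(h)$. Chernoff bounds show that, with probability $1-o(1)$, all hubs have degree at least $n/5$, every vertex has at least $h/5$ neighbors in $H$, and any two neighborhoods differ on at least $h/4$ hubs. Non-hubs have degree at most $h<n/5$. This proves 1 and 2.

For 3, fix $v$ and $z$, and put $t=|\operatorname{supp}z|$. Choose a set $U$ of $\min\{\lceil t/2\rceil,\lfloor n^{1/4}\rfloor\}$ coordinates on which $z$ has the same nonzero value. Condition on the parameters and on all edges except those between $U$ and $H\setminus(U\cup\{v\})$. This fixes $N(v)$.

If $v$ has at least $h/5$ hub neighbors, select $\lceil h/6\rceil$ of them outside $U$. They fail to detect $z$ independently. By (B1), each fails with probability at most $q=\min\{\frac34,O(|U|^{-1/2})\}$. For a small absolute $\varepsilon\le1/100$, the probability that at most $\varepsilon h$ of them detect $z$ is at most
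$$(e/\varepsilon)^{\varepsilon h}q^{(1/6-\varepsilon)h}\le q^{h/8}.$$

There are $e^{o(h)}$ pairs $(v,z)$ with $t\le h/\log^2n$, and for them we use $q\le\frac34$. For larger $t$ we have $q^{h/8}\le n^{-(1+o(1))h/64}$. The number of relevant vectors is at most $(2n+1)^{\varepsilon h}$ in the first case of 3, and at most $3^n\le n^{h/90}$ in the second. So the union bound is $o(1)$. More than $\varepsilon h$ hub neighbors of $v$ detect $z$, and one of them lies in $H^*$. □

**Proof of Theorem 3.1 for $L=2$.** Take $h=\lceil100n/\log n\rceil$, so the graph has at most $hn$ edges. The depth-two view of $v$ lists the degree and the number of 1-valued neighbors of each neighbor of $v$. By properties 1 and 2, it identifies $v$. If $X$ and $Y$ give $v$ the same view, then $x_v=y_v$ and no vertex of $H^*\cap N(v)$ detects $X-Y$. Property 3 gives $X=Y$. Apply Lemma A.3. □

### A.3 Three layers on all inputs

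We identify binary vectors with their supports. Call $\varphi:\mathbb Z\to\mathbb Z$ an *offset* if $\varphi(d)-\varphi(d+1)\in\{0,1\}$ for all $d$.

**Lemma A.5 (Shuffled coin weighing).** *For large $b$ there are a graph $B$ on $[b]$ and a partition of $[b]$ into $g=\Theta(\sqrt b)$ groups such that:*

1. *All degrees are within $b^{3/5}$ of $b/2$.*
2. *Distinct vertices have distinct neighborhoods in the union $S$ of the singleton groups.*
3. *For every offset $\varphi$, an input $x\subseteq[b]$ is determined by the $g$ multisets*
$$\{\!\{\big(x_u,\ \varphi(\deg u)+|N(u)\cap x|\big):u\in\Gamma\}\!\},\qquad\Gamma\text{ a group}.$$

*Proof.* Fix an integer $\kappa$ and then a real $0<\gamma\le1/100$ such that
$$\delta:=\sqrt{2/(\kappa+1)}+90\gamma\kappa\le e^{-18}.$$
Take $\lceil\sqrt b\rceil$ singleton groups. Divide the other vertices into *full* groups of size $s=\lfloor\gamma\sqrt b\rfloor$ and at most one smaller group. Let $B\sim G(b,\frac12)$. Properties 1 and 2 hold with probability $1-o(1)$.

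Say that $x\ne y$ *collide* under $\varphi$ if all their multisets agree. Colliding inputs have the same size and agree on $S$.

**Step 1: close pairs.** If $x$ and $y$ collide, no vertex of $S$ detects $x-y$. For a fixed nonzero vector supported outside $S$, this has probability at most $2^{-|S|}$. At most $(2b+1)^{b^{1/4}}$ vectors have support of size at most $b^{1/4}$. So with probability $1-o(1)$ there is no collision with $|x\triangle y|\le b^{1/4}$.

**Step 2: pairing coordinates.** Fix $\varphi$, and fix $x,y$ with $|x|=|y|$ and $|x\triangle y|>b^{1/4}$. Put $w=\min\{|x|,b-|x|\}$, so that $w\ge|x\setminus y|=|y\setminus x|>b^{1/4}/2$. Choose mutually disjoint pairs of coordinates of two kinds:

- $\kappa$ *difference pairs*, each with one member in $x\setminus y$ and one in $y\setminus x$;
- $M=\lfloor w/10\rfloor$ *spreading pairs*, each with one member in $x$ and one outside $x$.

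The $\lceil g/8\rceil$ groups richest in elements of $x$ contain at least $w/8$ of them, and the same holds for the complement of $x$. Take the spreading pairs from these groups. The union $U$ of all pairs then meets at most $2\lceil g/8\rceil+2\kappa$ groups, so at least $b/(3s)$ full groups avoid $U$.

In each such group select $t=\lceil s\sqrt{w/b}\rceil\le2\gamma\sqrt w$ vertices and order them. Condition on all edges except those between selected vertices and $U$. The multisets of the groups avoiding $U$ are now independent of one another.

A selected vertex *splits* a pair if it is adjacent to exactly one member. Given its number of edges to each pair, its degree is fixed, and hence so is its offset. The orientations of the split pairs are then independent fair coins.

Let $\sigma_i$ be the number of difference pairs split by vertex $i$. Let $\beta_i$ count those in which its neighbor lies in $x\setminus y$. The second coordinates of its entries under $x$ and $y$ have the form
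$$a_i+\beta_i\qquad\text{and}\qquad a_i'-\beta_i,$$
where $a_i$ and $a_i'$ do not depend on the orientations of the difference pairs.

**Step 3: one group.** Call a selected vertex $i$ *fresh* if $a_i$ is at distance more than $2\kappa$ from $a_j$ and $a'_j$ for every earlier selected $j$ in its group. Condition on everything except the orientations of the difference pairs at fresh vertices. A collision then prescribes the signed measure
$$\sum_{i\text{ fresh}}\big(\mathbf 1_{a_i+\beta_i}-\mathbf 1_{a'_i-\beta_i}\big).$$

This measure determines all the fresh $\beta_i$. Indeed, if $i$ is the last fresh vertex, only its own term can meet the interval $[a_i,a_i+\kappa]$. Either the measure has a positive atom there, located at $a_i+\beta_i$, or it vanishes there and $2\beta_i=a_i'-a_i$. Subtract this term and repeat. By (B1), the conditional probability of a collision in the group is at most
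$$\prod_{i\text{ fresh}}(\sigma_i+1)^{-1/2}\ \le\ \prod_{i\text{ selected}}\Big((\sigma_i+1)^{-1/2}+\mathbf 1\{i\text{ is not fresh}\}\Big).$$

Given the edges of the earlier vertices, freshness excludes at most $2t(4\kappa+1)$ values of $a_i$. Orienting the spreading pairs and applying (B1) and (B3) shows that each value has probability at most $\sqrt{2/(M+1)}$. So $i$ fails to be fresh with probability at most
$$4\gamma\sqrt w\,(4\kappa+1)\sqrt{20/w}\le90\gamma\kappa.$$
Together with (B3) for $\sigma_i$, each factor has conditional expectation at most $\delta$. The multisets of the group therefore agree with probability at most $\delta^t$.

**Step 4: union bound.** At least $\sqrt{wb}/3$ vertices were selected in total, so $x$ and $y$ collide with probability at most $e^{-6\sqrt{wb}}$. For given $w$ there are at most $2\binom bw^2\le2e^{4\sqrt{wb}}$ pairs $(x,y)$. Under property 1, only the restriction of $\varphi$ to the possible degrees matters, and only up to an additive constant. This leaves at most $2^{2b^{3/5}}\le e^{\sqrt{wb}}$ offsets. The sum of $2e^{-\sqrt{wb}}$ over $w$ is $o(1)$. □

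**Proof of Theorem 3.1 for $L=3$.** Let $b=\lceil\Lambda n^{2/5}\rceil$ for a large constant $\Lambda$, and take $B$ from Lemma A.5. Let $\Delta$ be its maximum degree. Put $\ell(u)=\Delta-\deg_Bu$ and $r=\max_u\ell(u)\le2b^{3/5}$.

**Step 1: districts.** A *district* consists of copies $B_1,\dots,B_J$ of $B$, with $J=(1+o(1))b$, and a clique $p_1,\dots,p_{J+r}$. Join vertex $u$ of $B_j$ to $p_1,\dots,p_{j+\ell(u)}$. All vertices of $B_j$ then have degree $\Delta+j$. The numbers $j+\ell(u)$ take every value in $[J+r]$, so the $p_i$ have distinct degrees.

Give the clique one color. For each group of $B$, give its $J$ copies one further color. Take $A=\lfloor n/b^2\rfloor$ districts with disjoint sets of colors. There are $k=A(g+1)=\Theta(b)$ colors, and $k\le b/10$ if $\Lambda$ is large. All degrees are at least $b/3$, and all color classes have more than $b/2$ vertices.

**Step 2: fillers and hubs.** Order the colors by nondecreasing class size, and take integers $0<f_1<\dots<f_k\le b/4$. For each $i$, add a half graph: a bipartite graph with degrees $1,\dots,f_i$ on each side. Give one side color $i$ and the other side a new color. We also allow one isolated vertex of color $k$. The $2k$ color classes now have distinct sizes. Each of the added *fillers* has a degree that is unique within its color.

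Finally add a clique of hubs $u_0,\dots,u_{2k}$. Join $u_0$ to all other vertices, and join $u_i$ to all vertices outside color class $i$.

To obtain exactly $n$ vertices, start with $f_i=i$. Fillers and hubs then account for $O(b^2)=o(n)$ vertices. Each copy of $B$, with its additional clique vertex, accounts for $b+1$ more. Use as many copies as fit and spread them evenly over the districts, which gives $J=(1+o(1))b$. At most $b$ vertices remain. Absorb them by increasing the $f_i$ by nondecreasing amounts of size $O(1)$, using the isolated vertex for parity.

The number of edges is $O(Ab^3+kb^2+kn)=O(n^{7/5})$. The hubs have distinct degrees $n-o(n)$. Every other vertex has degree $o(n)$ and exactly $2k$ hub neighbors.

**Step 3: identifying the vertex.** A hub is identified by its degree. The depth-two view of a non-hub reveals its degree and its missing hub, hence its color. This identifies fillers and clique vertices. For any other vertex, it identifies the copy of $B$ and the group. The depth-three view contains the depth-two views of the neighbors. It therefore reveals the neighborhood in that copy of $S$, and property 2 identifies the vertex.

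**Step 4: identifying the input.** Every depth-three view contains the depth-two views of $u_0$ and of all but at most one other hub. The view of $u_0$ gives the values of all hubs, and the multiset of depth-one views of all non-hubs. Subtracting the corresponding multiset for $u_i$ gives the multiset of depth-one views in color class $i$. If one class is missing, it is recovered by subtracting all the others from the total.

Degrees within each color now reveal the values of all fillers and clique vertices. They also separate the multisets belonging to each group of each copy $B_j$. The hub contribution to the neighbor counts is known and constant on a group, so we subtract it. What remains is the data in property 3, for a known offset satisfying
$$\varphi(d)=\sum_{i\le j+\Delta-d}x_{p_i}\qquad(\Delta-r\le d\le\Delta).$$
This determines the input on $B_j$. The graph is 3-revealing, and Lemma A.3 applies. □

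### A.4 Three layers on typical inputs

**Proof of Theorem 3.3.** We relabel signs as 0 and 1. Put $J=\lceil n^{2/5}\rceil$ and $s=\lceil10J/\log J\rceil$. Fix the graph of Lemma A.4 with $h=\lceil\Lambda n^{2/5}/\log n\rceil$, for a large constant $\Lambda$.

Partition the non-hubs into blocks of sizes between $J$ and $2J$. In each block, call $s$ vertices *probes* and the others *ordinary*. Each probe independently chooses $p$ uniformly in $[\frac14,\frac34]$ and joins each ordinary vertex of its block with probability $p$. The graph has $O(nh+ns)=O(n^{7/5}/\log n)$ edges. Ordinary vertices have degree $o(J)$. With probability $1-o(1)$, all probes have degree between $J/5$ and $3J$.

With probability $1-o(1)$, every nonzero $z\in\{0,\pm1\}^V$ supported on the ordinary vertices of one block is detected by a probe of that block. Indeed, by (B1) the failure probability for each block is at most
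$$(4J+1)^{J/\log^3J}(3/4)^s+9^JJ^{-s/3}=e^{-\Omega(s)}.$$
The two terms cover supports of size at most and more than $J/\log^3J$.

Let $\Omega$ be the set of inputs for which no depth-one view is held by more than $\varepsilon h/2$ probes. Fix an input in which each value occurs on at least $J/3$ ordinary vertices of every block. This excludes an $e^{-\Omega(J)}$ fraction of inputs.

The depth-one views of the probes are then independent. Given $p$, a probe's numbers of ordinary neighbors with values 0 and 1 are independent binomials. Applying (B1) to one and (B2) to the other shows that each view has probability $O(J^{-3/2})$. There are $O(n/\log n)$ probes, so each view has $O(n^{2/5}/\log n)$ holders in expectation. For large $\Lambda$, a Chernoff bound and a union bound over the $O(n^2)$ views show that the input lies outside $\Omega$ with probability $e^{-\Omega(h)}$. By Markov's inequality, we can fix a graph with the properties above for which $\Omega$ omits at most an $e^{-n^{1/4}}$ fraction of inputs.

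Suppose that $(v,X)$ and $(v',Y)$ have the same depth-three view, with $X,Y\in\Omega$. Properties 1 and 2 of Lemma A.4 give $v=v'$. Let $\alpha$ be any depth-one view of degree at least $J/5$. Under either input it has at most $\varepsilon h/2$ holders, by the definition of $\Omega$ for probes and by property 1 for hubs.

Let $z$ be the difference between the indicators of its holders under $X$ and under $Y$. Then $z_v=0$. No vertex of $H^*\cap N(v)$ detects $z$, since its depth-two views agree. Property 3 gives $z=0$.

Thus every hub and every probe has the same depth-one view under $X$ and $Y$. So $X-Y$ is supported on ordinary vertices and is detected by no probe, which forces $X=Y$. Apply Lemma A.3. □

### A.5 Four layers

**Proof of Theorem 3.1 for $L\ge4$.** Put $t=\lceil\sqrt{2n}\rceil$. Take markers $a_1,\dots,a_t$ and a clique $r_1,\dots,r_t$, and join $r_i$ to $a_1,\dots,a_i$. Add $n-1-2t$ *cells*, each joined to its own pair of markers. Use the first $n-1-2t$ pairs in lexicographic order.

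In this graph the cells are exactly the vertices of degree two, and the markers are exactly their neighbors. The clique vertices have distinct degrees. The marker degrees strictly decrease, because the number of adjacent cells is nonincreasing and the number of adjacent clique vertices strictly decreases. A cell is identified by the degrees of its two neighbors. So the depth-two view identifies every vertex, whatever the input.

Add an apex adjacent to all vertices. It is recognized by its degree, so the identification persists. Its depth-three view lists every vertex with its value, and every depth-four view contains this list. The graph is 4-revealing and has $3n-3-4t+t^2<5n$ edges. Apply Lemma A.3, adding identity layers if $L>4$. □

### A.6 The lower bound

Let $X$ be uniform on $\{\pm1\}^V$, and write $\operatorname{Ent}$ for Shannon entropy. Given a network, define random variables $Y_v$ as follows.

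- For $L\le3$, let $Y_v=(\mathrm{view}_L(v),\sum_ux_u)$.
- For $L\ge4$, let $Y_v=(x_v,\sum_ux_u)$ if $v$ is isolated in every layer, and let $Y_v=X$ otherwise.

In all cases $Y_v$ determines $x_v$, $\sum_ux_u$ and the network's output at $v$. Over all networks there are at most $e^{2n^2}$ different families $(Y_v)_{v\in V}$.

**Lemma A.6 (Entropy of views).** *For every $L$-layer network of size $m$,*
$$\frac1n\sum_v\operatorname{Ent}(Y_v)\le cn\big(m/\tau_L+n^{-1/3}\big).$$

*Proof.* The total sum and each depth-one view have entropy $O(\log n)$. This settles $L=1$. Let $d_v$ be the degree of $v$ in the union graph. For $L=2$ we have $\operatorname{Ent}(Y_v)=O((1+d_v)\log n)$, and we average over $v$. For $L\ge4$, at most $2m$ vertices are non-isolated, and each contributes at most $n\log2$.

For $L=3$, put $J=n^{2/5}$. Call $w$ *exceptional* if $|N_1(w)|>J$ or $|\sum_{u\in N_1(w)}x_u|>\sqrt J$. By Chebyshev's inequality, this has probability at most $d_w/J$. Let $E$ be the list of exceptional vertices with their depth-one views. Its expected length is at most $2m/J$, so
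$$\operatorname{Ent}(E)=O\big((1+m/J)\log n\big).$$

The depth-one views of the other vertices take $O(J^{3/2})$ values. Given $E$, any depth-two view is therefore specified by one depth-one view and $O(J^{3/2})$ multiplicities, each at most $n$. Hence
$$\operatorname{Ent}(Y_v)=O\Big(\big(m/J+(1+d_v)J^{3/2}\big)\log n\Big).$$
The average over $v$ is $O\big((mn^{-2/5}+n^{3/5})\log n\big)$, as required. □

**Proof of Theorem 3.2.** For each triple $e$, let $\xi_e=1$ if $e\in\mathcal K$ and $\xi_e=-1$ otherwise. Then
$$(\mathcal T_{\mathcal K}(X))_v=\frac14\Big(\big(\textstyle\sum_{u\ne v}x_u\big)^2-(n-1)\Big)+\frac12R_v,\qquad R_v=\sum_{\{a,b\}\not\ni v}\xi_{vab}\,x_ax_b .$$
The first term is a function of $Y_v$, and $\mathbb E_XR_v^2=\binom{n-1}2$. Conditional expectation minimizes squared error, so
$$\sum_v\mathbb E_X(\mathcal T_{\mathcal K}-\mathcal F)_v^2\ \ge\ \frac14\Big(n\binom{n-1}2-\Psi(\xi)\Big),\qquad\Psi(\xi)=\sum_v\mathbb E\big(\mathbb E[R_v\mid Y_v]\big)^2. \tag{1}$$

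Fix the family $(Y_v)$. Then $\Psi(\xi)=\xi^\top Q\xi$ for a positive semidefinite matrix $Q$. For every real vector $\xi$ we have $\Psi(\xi)\le\sum_v\mathbb ER_v^2=3\|\xi\|^2$, so $Q\preceq3I$.

For fixed $a$, the signs $x_ax_b$ with $b\neq a$ are independent and uniform. Pinsker's inequality gives
$$\sum_{b\ne a}\mathbb E\big(\mathbb E[x_ax_b\mid Y_v]\big)^2\le2\sum_{b\ne a}I(x_ax_b;Y_v)\le2\operatorname{Ent}(Y_v).$$
Summing over $a$ counts each pair twice. Summing also over $v$, we obtain
$$\operatorname{tr}Q\le n\sum_v\operatorname{Ent}(Y_v). \tag{2}$$

We now use Gaussian linearization, as in [14]. Let $\zeta$ be a standard Gaussian vector and put $\lambda=1/12$. Then
$$\mathbb E_\xi e^{\lambda\Psi}=\mathbb E_\zeta\mathbb E_\xi e^{\sqrt{2\lambda}\,\zeta^\top Q^{1/2}\xi}\le\mathbb E_\zeta e^{\lambda\zeta^\top Q\zeta}=\det(I-2\lambda Q)^{-1/2}\le e^{2\lambda\operatorname{tr}Q}.$$
Thus $\Psi\le2\operatorname{tr}Q+36n^2$ except with probability $e^{-3n^2}$. By a union bound, this holds for all families $(Y_v)$ simultaneously with probability at least $1-e^{-n^2}$. Substituting (2) and Lemma A.6 into (1) proves the theorem. □

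## B Discussion

**Advantages.** The upper bounds use one graph for all layers and all targets. The lower bounds allow different graphs in different layers, each tailored to the target, and they hold for a quadratic layer on almost every 3-uniform hypergraph. Reproducing that one layer is therefore as costly in edges as universality, up to the logarithmic gap at depth three.

**Scope and limitations.** We do not determine the exact three-layer cost between $n^{7/5}/\log n$ and $n^{7/5}$. The results are asymptotic and the constants are large. They concern representation only: the last update function may be very complex, and we make no claim about training or numerical stability. The lower bounds concern dense hypergraphs and input-independent graphs, so they do not apply to nearest-neighbor graphs computed from the features.

The freedom to choose an asymmetric graph is essential. If every layer's graph had to be invariant under the automorphisms of the Fano plane, each would be complete or empty. The network would then commute with all vertex permutations, and no depth could represent the product layer of that plane.
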